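\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hmargin=2.6cm,vmargin=2.6cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks,citecolor=blue}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Clin}{\mathcal{C}_{\mathrm{lin}}}
\newcommand{\Cconv}{\mathcal{C}_{\mathrm{conv}}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Robust Price Discrimination with an Unknown Cost Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A designer segments a market on behalf of the buyers without knowing the seller's costs. For an unknown constant marginal cost, Arieli, Babichenko, Madmon and Tennenholtz bound the minimax regret by $U^*(0)/e$, where $U^*(0)$ is the optimal buyer surplus at zero cost, and prove tightness for two buyer valuations. We obtain the same bound when the cost is an arbitrary nondecreasing, lower semicontinuous function of total sales. Against this class the minimax regret equals $U^*(0)/e$ for every finitely supported prior. The optimal policy is a public lottery over segmentations. For linear costs a lottery is equivalent to one segmentation. For general costs it is not: lotteries over $k$ segmentations have minimax regret exactly $(k/(k+1))^k\,U^*(0)$. For convex costs no lottery is needed, and the minimax regret is the same as for linear costs. The upper bound $U^*(0)/e$ also holds for finitely many independent buyers with linear utilities who face an optimal dominant-strategy mechanism.
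\end{abstract}

\section{Introduction}

In the model of \citet{bbm}, a \emph{seller} posts prices to \emph{buyers} whose valuations follow a known prior $\mu$ on $n$ points. A \emph{designer} observes the valuations and divides the market into segments, which the seller prices separately. If the seller has a known constant marginal cost $s$, the designer can make trade efficient while holding the seller to the profit she would earn without any information. The buyers then receive all of the remaining surplus, denoted $U^*(s)$.

\citet{abmt} ask what the designer loses by not knowing $s$. They measure the loss by \emph{regret}, the largest shortfall of buyer surplus from $U^*(s)$ over all $s$. Their main theorem gives a segmentation with regret at most $U^*(0)/e$, and they show that this cannot be improved when $n=2$.

Their designer still knows the seller's technology up to one number. She knows that there is no setup cost, no capacity limit, and no economy or diseconomy of scale. A purchasing group that cannot observe a supplier's marginal cost is unlikely to know all this. The assumption also drives the proof, in which the designer guesses $s$ and relies on the fact that a seller whose cost is below the guess charges lower prices. General cost functions have no such order: one seller may be cheaper at small volumes and another at large volumes.

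We remove the assumption at no loss in the bound. The seller faces a unit mass of buyers, and her cost is any nondecreasing, lower semicontinuous function of the quantity sold. The designer may draw the segmentation by a public lottery. For linear costs this gives her no additional power, so the model contains that of \citet{abmt}. Our main result (Theorem~\ref{thm:main}) is an explicit lottery whose regret against all of these cost functions is at most $U^*(0)/e$. Every segmentation in the lottery has at most $n$ segments.

Against this class the bound is exact for \emph{every} prior, even if the designer can screen the seller with a menu and charge her fees (Theorem~\ref{thm:tight}). We also determine what randomization is worth. With a lottery over $k$ segmentations the minimax regret is exactly $(k/(k+1))^k\,U^*(0)$ (Theorem~\ref{thm:k}). In particular, every single segmentation, including that of \citet{abmt}, has regret at least $U^*(0)/2$. The need for a lottery comes from nonconvex costs. Any segmentation can be rearranged so that its regret against all convex costs is at most its original regret against linear costs (Theorem~\ref{thm:convex}). Table~\ref{tab} collects these results.

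\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Unknown cost & One segmentation & Lottery over $k$ & Any lottery\\
\midrule
Linear \citep{abmt} & $\rho(\mu)\le 1/e$ & $\rho(\mu)$ & $\rho(\mu)$\\
Convex (Theorem~\ref{thm:convex}) & $\rho(\mu)$ & $\rho(\mu)$ & $\rho(\mu)$\\
General (Theorems~\ref{thm:main}--\ref{thm:k}) & $1/2$ & $(k/(k+1))^k$ & $1/e$\\
\bottomrule
\end{tabular}
\caption{Minimax regret divided by $U^*(0)$, for each prior $\mu$. The first row defines $\rho(\mu)$, which we do not evaluate.}
\label{tab}
\end{table}

The upper bound does not depend on having a continuum of buyers. It also holds for finitely many buyers with independent valuations and linear utilities, when the seller runs an optimal dominant-strategy mechanism and her cost is an unknown monotone function of the whole allocation (Theorem~\ref{thm:auction}). This covers auctions in which the designer knows neither the supply nor which sets of buyers can be served together.

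\paragraph{Techniques}
Our designer makes no guess about the cost. She uses segmentation to offer the seller a sharing contract. Let $V(q)$ be the total valuation of the highest $q$ buyers. Let $H(q)$ be the largest revenue an uninformed seller can raise by selling at most $q$, and put $D=V-H$. For each $\alpha\in[0,1]$ there is a segmentation under which selling $q$ yields revenue $V(q)-\alpha D(q)$ and buyer surplus $\alpha D(q)$, for all $q$ at once (Lemma~\ref{lem:implement}). Let $\Pi(\alpha)$ be the resulting profit. Whatever the cost function, the envelope theorem identifies buyer surplus with $-\alpha\Pi'(\alpha)$. Drawing $\alpha$ with density $1/\alpha$ on $[1/e,1]$ therefore gives the buyers $\Pi(1/e)-\Pi(1)$. An informed designer could give them at most $\Pi(0)-\Pi(1)$, and the difference is at most $D(1)/e=U^*(0)/e$.

The lower bounds use only fixed costs. Such a cost turns the whole market into one indivisible transaction, whatever the number of valuations.

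\paragraph{Paper structure}
Section~\ref{sec:prelim} sets up the model for a known cost. Section~\ref{sec:robust} proves the upper bound. Section~\ref{sec:tight} proves tightness and treats finite lotteries and convex costs. Section~\ref{sec:ext} covers finitely many buyers and generalized regret, and Section~\ref{sec:disc} discusses the limits of the result. The lemmas are proved in the appendix.

\subsection{Related Work}

\paragraph{Third-degree price discrimination}
The closest work is \citet{abmt}, whose main theorem is the linear case of Theorem~\ref{thm:main}. \citet{dltz} take a Bayesian view of an unknown constant marginal cost and compute optimal segmentations in polynomial time. Their extremal markets, like our segments and those of \citet{bbm}, are built by imposing indifference between consecutive prices. \citet{abmw} study segmentation for a single-item auction with no uncertainty about the seller, and show that buyers cannot in general obtain all the surplus above the no-information revenue.

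\citet{bhw} characterize consumer-optimal segmentations for a monopolist with a known convex cost of quality. They show that attainable inverse hazard rates obey a majorization constraint, and they implement them by segmentations in which a valuation has the same virtual value wherever it appears. Lemmas~\ref{lem:curve} and~\ref{lem:implement} are a version of their idea, stated in terms of revenue curves. We give a direct proof in the form we need, in which the virtual value may vary within an atom of the prior. The link between virtual values and marginal revenue is due to \citet{myerson} and \citet{br}.

\paragraph{Robust pricing, regulation and contracts}
The constant $1/e$, the density $1/\alpha$ and the equal-revenue adversary go back to the minimax regret pricing problem of \citet{bs}. Our lower bounds embed that problem in segmentation. \citet{gs} minimize regret in regulating a monopolist with unknown demand and an unknown cost function, and also use fixed costs in worst-case instances. \citet{bhm} analyze constant-share mechanisms for procurement under unknown costs. \citet{kambhampati} and \citet{pt} randomize the slope of a linear contract against an unknown technology, and our use of the envelope theorem is in the spirit of the latter. The principal in these papers sets payments or prices directly. Our designer controls only information, and the seller is free to ignore it.

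\section{Preliminaries: Known Cost of the Seller}
\label{sec:prelim}

There is a unit mass of buyers with valuations in $B=\{b_1,\dots,b_n\}$, where $n\ge2$ and $0<b_1<\dots<b_n$. The prior $\mu\in\Delta(B)$ has full support. A \emph{segmentation} is a distribution $\sigma$ over segments $p\in\Delta(B)$ with mean $\mu$, and $\Sigma$ is the set of segmentations.

A \emph{pricing rule} assigns to each segment, measurably, a distribution over prices in $B\cup\{\infty\}$. Each buyer in the segment receives a price drawn from this distribution and buys if it does not exceed his valuation. The price $\infty$ allows the seller to ration. A rule determines a total quantity $q$, a revenue and a buyer surplus.

Let $\C$ be the class of nondecreasing, lower semicontinuous functions $c:[0,1]\to[0,\infty]$ with $c(0)=0$. Infinite values express capacity limits. A seller with cost $c$ maximizes revenue minus $c(q)$ and breaks ties in favor of the buyers. We write $U(\sigma,c)$ for the resulting buyer surplus,\footnote{The set of attainable triples (quantity, revenue, buyer surplus) is the integral of a continuous polytope-valued map. It is therefore compact and convex, and it varies continuously with $\sigma$. Hence the seller's choice exists. Moreover $U(\cdot,c)$ is Borel: it equals $\lim_{\varepsilon\downarrow0}(M_\varepsilon-M_0)/\varepsilon$, where $M_\varepsilon(\sigma)$, the maximum of profit plus $\varepsilon$ times buyer surplus, is upper semicontinuous.} and
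\[
U^*(c)=\sup_{\sigma\in\Sigma}U(\sigma,c).
\]
Let $\Clin\subset\Cconv\subset\C$ be the linear and the convex costs. We identify a number $s\ge0$ with the cost $q\mapsto sq$. For such a cost the seller's problem separates across segments, so $U(\sigma,s)$ and $U^*(s)$ are the quantities studied by \citet{abmt}.

Put $Q_i=\sum_{j\ge i}\mu_j$, $Q_{n+1}=0$ and $I_i=(Q_{i+1},Q_i]$. Let $P(x)=b_i$ for $x\in I_i$, and let $V(q)=\int_0^qP(x)\,dx$. The \emph{revenue curve} $\Phi_\sigma(q)$ is the largest revenue of a pricing rule that sells at most $q$ under $\sigma$. Let $H$ be the revenue curve of the unsegmented market. It is the least concave nondecreasing function on $[0,1]$ that lies above $(0,0)$ and the points $(Q_i,b_iQ_i)$. It is affine on each $I_i$, and we denote its slope there by $\psi_i$. Thus $\psi_i$ is the positive part of the ironed virtual value of $b_i$.

\begin{definition}
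A function $\Phi:[0,1]\to\R$ is \emph{admissible} if it is concave and nondecreasing, $\Phi(0)=0$, $\Phi\ge H$, and $V-\Phi$ is nondecreasing.
\end{definition}

Admissible functions are Lipschitz. The following lemma is proved in Appendix~\ref{app:curve}.

\begin{lemma}
\label{lem:curve}
For every $\sigma\in\Sigma$ the curve $\Phi_\sigma$ is admissible. For every $c\in\C$, each optimal pricing rule sells a quantity $q$ that maximizes $\Phi_\sigma-c$, earns revenue $\Phi_\sigma(q)$, and leaves the buyers at most $V(q)-\Phi_\sigma(q)$.
\end{lemma}

Applied to $H$, the lemma shows that $0\le\psi_1\le\dots\le\psi_n$, that $\psi_i\le b_i$, and that
\[
D=V-H
\]
is nonnegative and nondecreasing. Writing $V-\Phi_\sigma=(V-c)-(\Phi_\sigma-c)$ at the seller's quantity, it also gives
\begin{equation}
\label{eq:G}
U^*(c)\le G(c):=\max_q\{V(q)-c(q)\}-\max_q\{H(q)-c(q)\}.
\end{equation}
The bound $G(c)$ is efficient welfare minus the no-information profit. The theorem of \citet{bbm} states that $U^*(s)=G(s)$ for every linear cost $s$. In particular,
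\[
A:=U^*(0)=D(1)=\sum_i\mu_i(b_i-\psi_i)>0.
\]

\section{Robust Price Discrimination with General Costs}
\label{sec:robust}

Suppose now that the designer does not know $c$. A \emph{policy} is a distribution $\tau$ over $\Sigma$. The segmentation is drawn publicly, and the seller then chooses her pricing rule. Thus $U(\tau,c)=\E_{\sigma\sim\tau}[U(\sigma,c)]$. The minimax regret against a class $\mathcal D\subseteq\C$ is
\[
R(\mathcal D)=\inf_\tau\ \sup_{c\in\mathcal D}\ \{U^*(c)-U(\tau,c)\}.
\]
We write $R_k(\mathcal D)$ when $\tau$ must be supported on at most $k$ segmentations.

For linear costs $U(\sigma,s)$ is affine in $\sigma$, so a policy can be replaced by its average. Hence $R(\Clin)=R_1(\Clin)$, and this is the overall regret of \citet{abmt}. For other costs the two objects differ. A seller who faces a lottery pays the cost of each realized quantity, whereas a seller who faces the average segmentation pays the cost of the pooled quantity.

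Our policy is built from the converse of Lemma~\ref{lem:curve}. For a nonzero vector $p\in\R^n_+$ and $j\in\supp p$, define the \emph{virtual value}
\[
\varphi_j(p)=b_j-(b_{j^+}-b_j)\,\frac{\sum_{h>j}p_h}{p_j},
\]
where $j^+$ is the next index in $\supp p$. If there is none, let $\varphi_j(p)=b_j$. Virtual values do not change when $p$ is rescaled, and telescoping gives
\begin{equation}
\label{eq:virtual}
b_i\sum_{j\ge i}p_j=\sum_{j\ge i}p_j\varphi_j(p)\qquad\text{for all }i\in\supp p.
\end{equation}
Here and below, terms with $p_j=0$ are zero.

\begin{lemma}
\label{lem:implement}
For every admissible $\Phi$ there is a segmentation $\sigma[\Phi]$ with the following properties.
\begin{enumerate}
\item[(a)] The valuation of a random buyer and his virtual value in his segment are jointly distributed as $(P(x),\Phi'(x))$, where $x$ is uniform on $[0,1]$.
\item[(b)] The revenue curve of $\sigma[\Phi]$ is $\Phi$. For every $c\in\C$ we have $U(\sigma[\Phi],c)=V(q)-\Phi(q)$, where $q$ is the largest maximizer of $\Phi-c$.
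\item[(c)] If $\Phi$ is affine on each $I_i$, then $\sigma[\Phi]$ has at most $n$ segments.
\end{enumerate}
\end{lemma}

The proof, in Appendix~\ref{app:implement}, inserts the valuations one at a time from the top. We apply the lemma to $V-\alpha D=(1-\alpha)V+\alpha H$, which is admissible and affine on each $I_i$.

\begin{definition}
For $\alpha\in[0,1]$, the \emph{sharing segmentation} is $\sigma_\alpha=\sigma[V-\alpha D]$. The \emph{sharing policy} $\tau^*$ draws $\alpha$ with density $1/\alpha$ on $[1/e,1]$ and uses $\sigma_\alpha$.
\end{definition}

In $\sigma_\alpha$, valuation $b_i$ has virtual value $(1-\alpha)b_i+\alpha\psi_i$ in every segment that contains it.

\begin{example}
Let $\mu$ be uniform on $\{1,2,3\}$. Then $\psi=(0,1,3)$ and $A=2/3$. A sharing segmentation is given by the three unnormalized segments in
\[
\mu=\frac{(1+\alpha,\ \alpha,\ \alpha^2)}{3(1+\alpha)}+\frac{(0,\ 1,\ \alpha)}{3(1+\alpha)}+\frac{(0,\ 0,\ 1-\alpha)}{3}.
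\]
Wherever they appear, the three valuations have virtual values $1-\alpha$, $2-\alpha$ and $3$.
\end{example}

We can now state the main result.

\begin{theorem}
\label{thm:main}
For every prior $\mu$, every $c\in\C$ and every maximizer $q_0$ of $V-c$,
\[
U^*(c)-U(\tau^*,c)\ \le\ G(c)-U(\tau^*,c)\ \le\ \frac{D(q_0)}{e}\ \le\ \frac{U^*(0)}{e}.
\]
\end{theorem}

Besides Lemma~\ref{lem:implement}, the proof needs a standard envelope formula \citep[cf.][]{ms}, which is proved in Appendix~\ref{app:envelope}. It requires no convexity of the underlying problem.

\begin{lemma}
\label{lem:envelope}
Let $Z$ be a compact metric space. Let $w:Z\to[-\infty,\infty)$ be upper semicontinuous and somewhere finite, and let $d:Z\to\R_+$ be continuous. For $\alpha\in[0,1]$ put $\Pi(\alpha)=\max_Z(w-\alpha d)$, and let $z_\alpha$ be any maximizer. Then $d(z_\alpha)$ is nonincreasing in $\alpha$, and for every $a\in[0,1]$,
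\[
\int_a^1d(z_\alpha)\,d\alpha=\Pi(a)-\Pi(1)\ \ge\ \Pi(0)-\Pi(1)-a\,d(z_0).
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}.}]
For $\alpha>0$ let $q_\alpha$ be the largest maximizer of $V-c-\alpha D$. By Lemma~\ref{lem:implement}(b),
\begin{equation}
\label{eq:share}
U(\sigma_\alpha,c)=\alpha D(q_\alpha).
\end{equation}
Apply Lemma~\ref{lem:envelope} with $Z=[0,1]$, $w=V-c$ and $d=D$. Then $\Pi(0)-\Pi(1)=G(c)$, so
\begin{equation}
\label{eq:key}
\int_a^1D(q_\alpha)\,d\alpha\ \ge\ G(c)-aD(q_0)\qquad\text{for all }a\in[0,1].
\end{equation}
By \eqref{eq:share}, the left-hand side at $a=1/e$ is $U(\tau^*,c)$. This proves the middle inequality. The first inequality is \eqref{eq:G}, and the last holds because $D(q_0)\le D(1)=U^*(0)$.
\end{proof}

\begin{remark}
The guarantee holds however the seller breaks ties. For $\alpha<1$ the virtual values in $\sigma_\alpha$ are strictly increasing in the valuation. A rule that sells $q$ and earns $V(q)-\alpha D(q)$ must therefore serve the highest $q$ buyers, and it leaves them $\alpha D(q)$. Lemma~\ref{lem:envelope} allows any choice of maximizers.
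\end{remark}

\begin{remark}
For a linear cost $s$ we have $\Pi(\alpha)=\sum_i\mu_i\big(b_i-s-\alpha(b_i-\psi_i)\big)_+$ and $U^*(s)=G(s)$. The regret of $\tau^*$ at $s$ is thus exactly
\[
\Pi(0)-\Pi(1/e)=\sum_i\mu_i\min\Big\{(b_i-s)_+,\ \frac{b_i-\psi_i}{e}\Big\}.
\]
The average of $\tau^*$ is a single segmentation with the same regret at every $s$. This recovers the bound of \citet{abmt}.
\end{remark}

\section{Tightness for Every Prior}
\label{sec:tight}

For $t\in[0,A]$ consider the fixed cost
\[
c_t(q)=(V(1)-t)\,\ind\{q>0\}.
\]
Serving the whole market at this cost creates welfare $t$. Under $\sigma_{t/A}$ the largest revenue is $V(1)-t$, so $q=1$ is optimal for the seller, and Lemma~\ref{lem:implement}(b) gives the buyers $t$. As profit is nonnegative, they cannot get more. Hence
\begin{equation}
\label{eq:fixed}
U^*(c_t)=t.
\end{equation}

We prove the lower bound for a designer with more instruments. A \emph{menu} is a set of pairs, each consisting of a policy and a fee. Before the lottery is drawn, the seller selects a pair that maximizes her expected profit net of the fee. We require that a best pair exists and gives her a nonnegative net profit. The fee is added to buyer surplus. A policy is the special case of a menu with one pair and no fee.

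\begin{theorem}
\label{thm:tight}
For every prior $\mu$, every menu has regret at least $U^*(0)/e$ against the fixed costs $\{c_t\}$. Consequently $R(\C)=U^*(0)/e$, and the sharing policy is optimal among all menus.
\end{theorem}

Fixed costs are concave, so the minimax regret against concave costs is also $U^*(0)/e$. The proof uses the equal-revenue calculation of \citet{bs} in the following form (see Appendix~\ref{app:er}).

\begin{lemma}
\label{lem:er}
Let $a\in(0,1)$, and let $t$ be a random variable on $[aA,A]$ with $\Pr(t\ge y)=aA/y$ for $y\in[aA,A]$. Then $\E[t]=aA(1+\ln(1/a))$. If $\pi:[aA,A]\to\R_+$ and $\chi:[aA,A]\to[0,1]$ satisfy
\begin{equation}
\label{eq:ic}
\pi(t')\ge\pi(t)+(t'-t)\chi(t)\qquad\text{for all }t,t',
\end{equation}
then $\E[t\chi(t)-\pi(t)]\le aA$.
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:tight}.}]
Fix a menu. Let $\pi(t)\ge0$ be the expected net profit of the seller with cost $c_t$, and let $\chi(t)$ be the probability that she sells a positive quantity. The seller with cost $c_{t'}$ can copy both her choice from the menu and her pricing rules, which gives \eqref{eq:ic}.

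Expected welfare under $c_t$ is at most $t\chi(t)$, so the buyers receive at most $t\chi(t)-\pi(t)$. Draw $t$ as in Lemma~\ref{lem:er} with $a=1/e$. By \eqref{eq:fixed}, the worst-case regret is at least
\[
\E[t]-\E[t\chi(t)-\pi(t)]\ \ge\ \frac{2A}{e}-\frac Ae=\frac Ae.
\]
Theorem~\ref{thm:main} gives the matching upper bound.
\end{proof}

\subsection{Lotteries over Finitely Many Segmentations}

The same segmentations and the same costs settle the problem for any limit on the size of the lottery.

\begin{theorem}
\label{thm:k}
For every prior $\mu$ and every $k\ge1$,
\[
R_k(\C)=\Big(\frac{k}{k+1}\Big)^k\,U^*(0).
\]
In particular, $\sigma_{1/2}$ is an optimal single segmentation, and its regret is $U^*(0)/2$.
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:k}.}]
For the upper bound let $\alpha_j=(k/(k+1))^{k+1-j}$ for $j=1,\dots,k+1$. Then $\alpha_{k+1}=1$ and $\alpha_{j+1}-\alpha_j=\alpha_j/k$. Let $\tau$ be uniform on $\sigma_{\alpha_1},\dots,\sigma_{\alpha_k}$. By \eqref{eq:share}, the monotonicity of $D(q_\alpha)$ and \eqref{eq:key},
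\[
U(\tau,c)=\sum_{j=1}^k(\alpha_{j+1}-\alpha_j)D(q_{\alpha_j})\ \ge\ \int_{\alpha_1}^1D(q_\alpha)\,d\alpha\ \ge\ U^*(c)-\alpha_1A.
\]

For the lower bound, suppose that a policy uses $\sigma^1,\dots,\sigma^k$ with probabilities $w_1,\dots,w_k$ and has regret $r\ge0$. Put $y_j=V(1)-\Phi_{\sigma^j}(1)\in[0,A]$, and order the indices so that $y_1\le\dots\le y_k$. By Lemma~\ref{lem:curve}, the buyers never receive more than $y_j$ under $\sigma^j$. If $t<y_j$, no revenue under $\sigma^j$ covers the cost $c_t$, and they receive nothing. Therefore
\[
t\le r+\sum_{j:\,y_j\le t}w_jy_j\qquad\text{for all }t\in[0,A].
\]
Let $T_j=r+\sum_{h\le j}w_hy_h$, so that $T_0=r$. Letting $t\uparrow y_j$ gives $y_j\le T_{j-1}$, an inequality that is trivial when $y_j=0$. Hence $T_j\le(1+w_j)T_{j-1}$. Taking $t=A$ and using the inequality of arithmetic and geometric means,
\[
A\le T_k\le r\prod_{j=1}^k(1+w_j)\le r\Big(1+\frac1k\Big)^k.\qedhere
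\]
\end{proof}

\subsection{Improved Regret for Convex Costs}

For linear costs and $n>2$, a numerical example of \citet{abmt} indicates that the minimax regret can be well below $U^*(0)/e$. The next theorem shows that whatever can be achieved against linear costs can be achieved against all convex costs, capacity limits included, and without a lottery. It suffices to keep the revenue curve and rearrange the buyers so that they are served in order of valuation.

\begin{theorem}
\label{thm:convex}
For every prior $\mu$ and every segmentation $\sigma$,
\[
\sup_{c\in\Cconv}\{U^*(c)-U(\sigma[\Phi_\sigma],c)\}\ \le\ \sup_{s\ge0}\{U^*(s)-U(\sigma,s)\}.
\]
Consequently $R_1(\Cconv)=R(\Cconv)=R(\Clin)$, and some single segmentation has regret at most $U^*(0)/e$ against $\Cconv$.
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:convex}.}]
Let $r$ be the right-hand side. Write $\Phi=\Phi_\sigma$ and $S=V-\Phi$, and recall that $S$ is nondecreasing. Let $q(s)$ be the largest maximizer of $\Phi(x)-sx$. By Lemma~\ref{lem:curve}, $U(\sigma,s)\le S(q(s))$, so
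\begin{equation}
\label{eq:c1}
U^*(s)\le S(q(s))+r\qquad\text{for all }s\ge0.
\end{equation}
Also $S(q(s))\le\max_x\{V(x)-sx\}-\max_x\{\Phi(x)-sx\}$. Since $U^*(s)=G(s)$, inequality \eqref{eq:c1} yields
\[
\max_x\{\Phi(x)-sx\}\le\max_x\{H(x)-sx\}+r.
\]
When $s=\psi_i$, every $x$ in the closure of $I_i$ attains the maximum on the right. Hence
\begin{equation}
\label{eq:c2}
\Phi(x)\le H(x)+r\qquad\text{for all }x\in[0,1].
\end{equation}

Fix $c\in\Cconv$ and let $q$ be the largest maximizer of $\Phi-c$. Then $U(\sigma[\Phi],c)=S(q)$. Take any segmentation $\tilde\sigma$, let $\tilde\Phi$ be its revenue curve, and let $\tilde q$ be the largest maximizer of $\tilde\Phi-c$. By Lemma~\ref{lem:curve}, $U(\tilde\sigma,c)\le V(\tilde q)-\tilde\Phi(\tilde q)$. We show that this is at most $S(q)+r$.

\textbf{First case: $\tilde q\le q$.} By $\tilde\Phi\ge H$ and \eqref{eq:c2},
\[
V(\tilde q)-\tilde\Phi(\tilde q)\le V(\tilde q)-H(\tilde q)\le S(\tilde q)+r\le S(q)+r.
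\]

\textbf{Second case: $\tilde q>q$.} The cost is finite at both quantities. Let $s=(c(\tilde q)-c(q))/(\tilde q-q)\ge0$. For $x\in(q,\tilde q]$, the choice of $q$ and the convexity of $c$ give
\[
\Phi(x)-\Phi(q)<c(x)-c(q)\le s(x-q).
\]
By concavity, $\Phi(x)-sx<\Phi(q)-sq$ for all $x>q$, so $q(s)\le q$. Similarly, for $x\in[q,\tilde q)$,
\[
\tilde\Phi(\tilde q)-\tilde\Phi(x)\ge c(\tilde q)-c(x)\ge s(\tilde q-x).
\]
By concavity, $\tilde\Phi(x)-sx\le\tilde\Phi(\tilde q)-s\tilde q$ for all $x<\tilde q$. The largest maximizer of $\tilde\Phi(x)-sx$ is therefore at least $\tilde q$. Lemma~\ref{lem:implement}(b) and \eqref{eq:c1} now give
\[
V(\tilde q)-\tilde\Phi(\tilde q)\le U(\sigma[\tilde\Phi],s)\le U^*(s)\le S(q(s))+r\le S(q)+r.
\]

This proves the inequality of the theorem. It implies $R_1(\Cconv)\le R_1(\Clin)=R(\Clin)$, while $R(\Clin)\le R(\Cconv)\le R_1(\Cconv)$ holds by definition. For the last claim, take $\sigma$ to be the average of $\tau^*$.
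\end{proof}

\section{Extensions}
\label{sec:ext}

\subsection{The Case of Finitely Many Buyers}

Consider $m$ buyers with independent valuations $v_\ell\sim\mu^\ell$, where each prior is as in Section~\ref{sec:prelim}. The priors and their supports may differ. An allocation is a vector $x\in[0,1]^m$ of quantities or qualities, and buyer $\ell$ has utility $v_\ell x_\ell$ minus his payment. The seller pays $c(x)$ for the realized allocation, where $c:[0,1]^m\to[0,\infty]$ is coordinatewise nondecreasing and lower semicontinuous, and $c(0)=0$. Examples include any monotone cost of the set of buyers served and any downward-closed constraint on that set.

A segmentation is now a distribution of posteriors over valuation profiles whose mean is the prior. Given the posterior, the seller runs a profit-maximizing mechanism, possibly randomized, on the product of the supports of its marginals. Payments are nonnegative. For every report of the other buyers, truth-telling must be optimal and give nonnegative utility, in expectation over the mechanism's randomization. We define $U(\sigma,c)$ and $U^*(c)$ as before, using total buyer surplus. For $m=1$ and $c(x)=sx$ this is again the model of \citet{abmt}.

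Let $\sigma^*$ draw one $\alpha$ with density $1/\alpha$ on $[1/e,1]$, announce it, and then segment each buyer independently by the sharing segmentation $\sigma_\alpha$ of his own prior. The draw is simply part of the signal, so $\sigma^*$ is a single segmentation. Write $\psi^\ell(v_\ell)$ for the slope $\psi_i$ that belongs to $v_\ell$ under $\mu^\ell$.

\begin{theorem}
\label{thm:auction}
In this model, for every cost $c$ and every choice of maximizers $y(v)$ of $v\cdot x-c(x)$,
\[
U^*(c)-U(\sigma^*,c)\ \le\ \frac1e\,\E\Big[\sum_{\ell}\big(v_\ell-\psi^\ell(v_\ell)\big)\,y_\ell(v)\Big]\ \le\ \frac{U^*(0)}{e}.
\]
If all buyers have the same prior $\mu$, the minimax regret divided by $U^*(0)$ tends to $1/e$ as $m\to\infty$, for every fixed $\mu$.
\end{theorem}

The middle expression counts only the buyers whom it is efficient to serve. When supply is scarce it can be much smaller than $U^*(0)/e$.

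\begin{proof}[\textbf{Proof of Theorem~\ref{thm:auction}.}]
We use the discrete form of the characterization of \citet{myerson}. Fix one buyer and the reports of the others. Let $u_1<\dots<u_r$ be his possible valuations, $p_1,\dots,p_r$ their probabilities, and $x_1,\dots,x_r$ their expected allocations, and put $x_0=0$. Incentive compatibility and individual rationality imply that $x_j$ is nondecreasing and that type $u_j$ pays at most $\sum_{h\le j}u_h(x_h-x_{h-1})$. Conversely, these \emph{threshold payments} implement every nondecreasing rule. By \eqref{eq:virtual}, their expectation is
\begin{equation}
\label{eq:myerson}
\sum_h(x_h-x_{h-1})\,u_h\sum_{j\ge h}p_j=\sum_jp_j\varphi_j(p)x_j.
\end{equation}
For each profile $v$ define
\[
w_v(x)=v\cdot x-c(x),\qquad d_v(x)=\sum_\ell\big(v_\ell-\psi^\ell(v_\ell)\big)x_\ell,\qquad \Pi_v(\alpha)=\max_x\{w_v(x)-\alpha d_v(x)\}.
\]

\textbf{Buyer surplus.} Fix $\alpha<1$ and the buyers' segments. The posterior is a product distribution in which $v_\ell$ has virtual value $(1-\alpha)v_\ell+\alpha\psi^\ell(v_\ell)$. By \eqref{eq:myerson}, profit is at most $\E[w_v(x)-\alpha d_v(x)]\le\E[\Pi_v(\alpha)]$, with expectations taken under the posterior.

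Consider a rule that selects a maximizer of $w_v-\alpha d_v$ at every profile. Adding the optimality inequalities at two profiles that differ only in $v_\ell$ shows that $x_\ell$ is nondecreasing in $v_\ell$, because the virtual value is strictly increasing. With threshold payments this rule attains the bound. Every optimal mechanism therefore selects maximizers almost surely and has expected revenue $\E[v\cdot x-\alpha d_v(x)]$. It leaves the buyers $\alpha\E[d_v(x)]$.

Now average over the segments and over $\alpha$, which is independent of $v$. For each $v$ apply Lemma~\ref{lem:envelope}, with $z_0=y(v)$ and, for $\alpha>0$, with $z_\alpha$ a maximizer at which $d_v$ is smallest. This gives
\begin{equation}
\label{eq:a1}
U(\sigma^*,c)\ge\E[\Pi_v(0)-\Pi_v(1)]-\tfrac1e\,\E[d_v(y(v))].
\end{equation}

\textbf{The benchmark.} We check that an uninformed seller can earn $\E[\Pi_v(1)]$. Select a maximizer of $\sum_\ell\psi^\ell(v_\ell)x_\ell-c(x)$ that depends on $v$ only through the numbers $\psi^\ell(v_\ell)$. Since $c$ is nondecreasing, we may take $x_\ell=0$ whenever $\psi^\ell(v_\ell)=0$.

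Fix a buyer and the others' reports, and use the notation of Section~\ref{sec:prelim} for his prior, with $\psi_0=0$. If $\psi_i=\psi_{i-1}$, then $x_i=x_{i-1}$. If $\psi_i>\psi_{i-1}$, then $x_i\ge x_{i-1}$ as above. In the latter case either $H$ has a kink at $Q_i$, or $i=1$ and $H$ is strictly increasing. The minimality of $H$ then forces $b_iQ_i=H(Q_i)=\sum_{j\ge i}\mu_j\psi_j$. The left-hand side of \eqref{eq:myerson} thus equals $\sum_j\mu_j\psi_jx_j$, so the rule earns $\E[\Pi_v(1)]$ with threshold payments.

The seller can run this mechanism under any segmentation, and welfare is at most $\E[\Pi_v(0)]$. Hence
\begin{equation}
\label{eq:a2}
U^*(c)\le\E[\Pi_v(0)-\Pi_v(1)].
\end{equation}
Together, \eqref{eq:a1} and \eqref{eq:a2} prove the first inequality of the theorem.

At zero cost and a fixed $\alpha<1$, all virtual values are positive, so every buyer receives $x_\ell=1$. Letting $\alpha\uparrow1$ and comparing with \eqref{eq:a2} gives $U^*(0)=\sum_\ell\E[v_\ell-\psi^\ell(v_\ell)]$. The second inequality follows.

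\textbf{Tightness.} Let all priors equal $\mu$, so that $U^*(0)=mA$, where $A$ and $V$ refer to $\mu$. For $t\in[A/e,A]$ consider the cost $c^m_t(x)=m(V(1)-t)\ind\{x\ne0\}$. Fix $\varepsilon\in(0,A/e)$ and segment every buyer with $\alpha=(t-\varepsilon)/A$. The virtual values are independent, lie in $(0,b_n]$, and have mean $V(1)-t+\varepsilon$. By Chebyshev's inequality, their sum exceeds the fixed cost except with probability at most $b_n^2/(m\varepsilon^2)$. When it does, everyone is served. Thus
\[
\frac{U^*(c^m_t)}m\ge t-\varepsilon-\frac{b_n^3}{m\varepsilon^2}.
\]
Now take any segmentation. Let $\pi(t)$ be the profit per buyer under $c^m_t$, and let $\chi(t)$ be the probability that $x\neq0$. These satisfy \eqref{eq:ic}, since one seller can copy another. Welfare per buyer is at most
\[
t\chi(t)+\E\Big|\frac1m\sum_\ell v_\ell-V(1)\Big|\le t\chi(t)+\frac{b_n}{\sqrt m}.
\]
By Lemma~\ref{lem:er} with $a=1/e$, the worst-case regret per buyer is at least $A/e-\varepsilon-b_n^3/(m\varepsilon^2)-b_n/\sqrt m$. Let $m\to\infty$ and then $\varepsilon\to0$.
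\end{proof}

\subsection{The Case of Generalized Regret}

We return to the unit mass of buyers. For linear costs, \citet{abmt} also bound a weighted form of regret. Against $\C$ their expression is the exact value.

\begin{proposition}
\label{prop:lambda}
For every prior $\mu$ and every $\lambda\in(0,1)$,
\[
\inf_\tau\ \sup_{c\in\C}\ \{\lambda U^*(c)-(1-\lambda)U(\tau,c)\}=\lambda\,U^*(0)\,e^{-(1-\lambda)/\lambda}.
\]
\end{proposition}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lambda}.}]
Put $\gamma=(1-\lambda)/\lambda$ and $a=e^{-\gamma}$. The objective is $\lambda$ times $U^*(c)-\gamma U(\tau,c)$. Let $\tau$ use $\sigma_\alpha$, with $\alpha$ drawn with density $1/(\gamma\alpha)$ on $[a,1]$. By \eqref{eq:share} and \eqref{eq:key}, $\gamma U(\tau,c)\ge U^*(c)-aA$.

Conversely, for any policy define $\pi$ and $\chi$ as in the proof of Theorem~\ref{thm:tight}. By Lemma~\ref{lem:er},
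\[
\sup_t\{U^*(c_t)-\gamma U(\tau,c_t)\}\ge\E[t]-\gamma\,\E[t\chi(t)-\pi(t)]\ge aA(1+\gamma)-\gamma aA=aA.\qedhere
\]
\end{proof}

\section{Discussion}
\label{sec:disc}

The guarantee $U^*(0)/e$ needs almost no knowledge of the seller's technology. The reason is that information alone can scale the buyers' rents by the same factor at every quantity. This does use the linearity of the buyers' utility, and the next example shows that Theorem~\ref{thm:auction} fails without it, for every constant below one.

\begin{example}
Let $K\ge3$. One buyer is equally likely to be low or high, and the seller offers qualities $h\in\{0,\dots,K\}$. The low type values quality $h$ at $h$. The high type values it at $h+\Delta_h$, where $\Delta_0=0$ and $\Delta_h=K^h$ for $h\ge1$. For $j=1,\dots,K$, let the cost $c^j$ equal $0$ at quality $0$, equal $j-1$ at qualities $1,\dots,j$, and be infinite above $j$.

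Segments with one type leave no surplus. In a segment with masses $p_L$ and $p_H=\eta p_L$, standard two-type screening gives the low type a quality $h$ that maximizes $h-c(h)-\eta\Delta_h$, and buyer surplus is $p_L\eta\Delta_h$. At zero cost, choosing $h\ge1$ over $h-1$ requires $\eta\Delta_h\le K/(K-1)$. Hence $U^*(0)\le K/(2(K-1))$.

Under $c^j$ the surplus in the segment is $p_L\eta K^j\ind\{\eta K^j\le1\}$. Placing the low type entirely in a segment with $\eta=K^{-j}$ shows that $U^*(c^j)=1/2$. In any one segment, however, these surpluses sum over $j$ to at most $p_LK/(K-1)$. Every segmentation therefore yields at most $1/(2(K-1))$ under some $c^j$, and its regret is at least
\[
\frac12-\frac1{2(K-1)}\ \ge\ \Big(1-\frac2K\Big)U^*(0).
\]
\end{example}

\paragraph{Future directions}
Theorem~\ref{thm:auction} uses independence to control each buyer's virtual value separately, and we do not know whether its bound survives correlation. We have also assumed that the designer observes valuations exactly. With noisy observations the sharing curves need not be attainable, and the minimax regret against general costs remains to be determined.

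\begin{thebibliography}{99}

\bibitem[Alijani et~al.(2022)]{abmw}
R.~Alijani, S.~Banerjee, K.~Munagala and K.~Wang.
The limits of an information intermediary in auction design.
In \emph{ACM Conference on Economics and Computation}, 2022. arXiv:2009.11841.

\bibitem[Arieli et~al.(2025)]{abmt}
I.~Arieli, Y.~Babichenko, O.~Madmon and M.~Tennenholtz.
Robust price discrimination.
\emph{Games and Economic Behavior}, 154:377--395, 2025. arXiv:2401.16942.

\bibitem[Bergemann et~al.(2015)]{bbm}
D.~Bergemann, B.~Brooks and S.~Morris.
The limits of price discrimination.
\emph{American Economic Review}, 105(3):921--957, 2015.

\bibitem[Bergemann et~al.(2025)]{bhm}
D.~Bergemann, T.~Heumann and S.~Morris.
Procurement without priors: A simple mechanism and its notable performance.
Cowles Foundation Discussion Paper 2479, 2025.

\bibitem[Bergemann et~al.(2026)]{bhw}
D.~Bergemann, T.~Heumann and M.~C. Wang.
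Screening and segmenting: A consumer surplus perspective.
arXiv:2401.12366, version of June 2026.

\bibitem[Bergemann and Schlag(2008)]{bs}
D.~Bergemann and K.~Schlag.
Pricing without priors.
\emph{Journal of the European Economic Association}, 6(2--3):560--569, 2008.

\bibitem[Bulow and Roberts(1989)]{br}
J.~Bulow and J.~Roberts.
The simple economics of optimal auctions.
\emph{Journal of Political Economy}, 97(5):1060--1090, 1989.

\bibitem[Deng et~al.(2026)]{dltz}
Y.~Deng, Y.~Li, W.~Tang and H.~Zhang.
The limits of price discrimination with a Bayesian seller.
arXiv:2607.12615, 2026.

\bibitem[Guo and Shmaya(2025)]{gs}
Y.~Guo and E.~Shmaya.
Robust monopoly regulation.
\emph{American Economic Review}, 115(2):599--634, 2025.

\bibitem[Kambhampati(2023)]{kambhampati}
A.~Kambhampati.
Randomization is optimal in the robust principal-agent problem.
\emph{Journal of Economic Theory}, 207, 2023.

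\bibitem[Milgrom and Segal(2002)]{ms}
P.~Milgrom and I.~Segal.
Envelope theorems for arbitrary choice sets.
\emph{Econometrica}, 70(2):583--601, 2002.

\bibitem[Myerson(1981)]{myerson}
R.~B. Myerson.
Optimal auction design.
\emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem[Peng and Tang(2024)]{pt}
B.~Peng and Z.~G. Tang.
Optimal robust contract design.
arXiv:2406.11528, 2024.

\end{thebibliography}

\appendix

\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:curve}}
\label{app:curve}

\begin{proof}
Write $\Phi=\Phi_\sigma$. By definition $\Phi$ is nondecreasing and $0\le\Phi(q)\le b_nq$. It is concave because pricing rules can be mixed, and these facts make it Lipschitz. The seller can ignore the segments, so $\Phi\ge H$.

Fix $c\in\C$. A rule that sells $q$ earns profit at most $\Phi(q)-c(q)$. A rule that attains $\Phi(q)$ sells at most $q$, so it earns at least $\Phi(q)-c(q)$, as $c$ is nondecreasing. The optimal profit is therefore $\max(\Phi-c)$, and every optimal rule sells a maximizer $q$ at revenue $\Phi(q)$. The buyers it serves have total valuation at most $V(q)$, which bounds their surplus as claimed.

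It remains to show that $\Phi'\le P$ almost everywhere. Suppose that $q\in(0,1)$ and $\Phi'(q)=s>0$. Then $q$ maximizes $\Phi(x)-sx$. A rule that attains $\Phi(q)$ is thus optimal at the linear cost $s$. It sells exactly $q$, since otherwise its profit would exceed the optimum. An optimal rule makes almost no sales at prices below $s$, because withdrawing those offers would raise profit. Hence at least a mass $q$ of buyers have valuation at least $s$, that is, $P(q)\ge s$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:implement}}
\label{app:implement}

\begin{proof}
\textbf{Part (a).} Admissibility gives $0\le\Phi'\le P$ almost everywhere. For $i=n+1,n,\dots,1$ we construct a finite measure $\nu_i$ on the nonzero vectors $p\in\R^n_+$ with support in $\{i,\dots,n\}$, such that
\begin{equation}
\label{eq:inv}
\int p_j\,f(\varphi_j(p))\,\nu_i(dp)=\int_{I_j}f(\Phi'(x))\,dx
\end{equation}
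for all $j\ge i$ and all bounded measurable $f$. Note that \eqref{eq:inv} confines the virtual values to $[0,b_n]$ almost everywhere, so it also applies to affine $f$. Start with $\nu_{n+1}=0$.

Suppose that $\nu_{i+1}$ is given. For a vector $p$ whose lowest support index is $h>i$, let
\[
g(p)=(b_h-b_i)\sum_jp_j=\sum_jp_j\big(\varphi_j(p)-b_i\big)>0,
\]
where the equality is \eqref{eq:virtual}. This is the revenue lost on the buyers in $p$ when their price is cut from $b_h$ to $b_i$. Define
\[
M=\int g\,d\nu_{i+1}=\Phi(Q_{i+1})-b_iQ_{i+1},\qquad N=\int_{I_i}\big(b_i-\Phi'(x)\big)\,dx\ge0.
\]
Since $\Phi\ge H$,
\[
M-N=\Phi(Q_i)-b_iQ_i\ge0.
\]
Let $J=\{x\in I_i:\Phi'(x)<b_i\}$, and let $e_i$ be the $i$th unit vector. For $x\in J$ put
\[
p^x=p+\frac{g(p)}{b_i-\Phi'(x)}\,e_i.
\]
Then $\varphi_i(p^x)=\Phi'(x)$. The coordinates above $i$ and their virtual values are the same in $p^x$ as in $p$.

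We obtain $\nu_i$ from $\nu_{i+1}$ in two steps. First, if $N>0$, replace each $p$ by $p^x$, with $x$ drawn from the subprobability density $(b_i-\Phi'(x))/M$ on $J$, and keep $p$ with the remaining probability $1-N/M$. If $N=0$, then $J$ is null and we keep every $p$. Second, add an atom at $e_i$ whose mass is the Lebesgue measure of $I_i\setminus J$.

Neither step affects \eqref{eq:inv} for $j>i$. For $j=i$, the first step contributes, when $N>0$,
\[
\int\!\!\int_J\frac{g(p)}{b_i-\Phi'(x)}\,f(\Phi'(x))\,\frac{b_i-\Phi'(x)}{M}\,dx\,\nu_{i+1}(dp)=\int_Jf(\Phi'(x))\,dx.
\]
The atom contributes $\int_{I_i\setminus J}f(b_i)\,dx$, and $\Phi'=b_i$ almost everywhere on $I_i\setminus J$. This proves \eqref{eq:inv} for $\nu_i$.

Taking $f=1$ shows that $\int p\,\nu_1(dp)=\mu$. Let $\sigma[\Phi]$ be the image of the probability measure $\|p\|_1\,\nu_1(dp)$ under $p\mapsto p/\|p\|_1$. This is a segmentation, and \eqref{eq:inv} is statement (a).

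\textbf{Part (b).} We use only (a). A price outside the support of a segment either sells nothing or can be raised to the next support point without changing who buys. By \eqref{eq:virtual}, the revenue of a rule is therefore at most the total virtual value of the buyers it serves. Equality holds if all its finite prices lie in the supports of their segments. Since $\Phi'$ is nonnegative and nonincreasing, (a) implies that a mass of at most $q$ buyers has total virtual value at most $\Phi(q)$.

Conversely, let $q\in I_i$. Serve all buyers with valuation above $b_i$, together with the mass $q-Q_{i+1}$ of buyers with valuation $b_i$ whose virtual values are highest. To do so, charge $b_i$ in the segments where that valuation is to be served. Elsewhere charge the lowest support point above $b_i$, or $\infty$ if there is none. At the threshold virtual value, mix the two prices in the proportion that sells exactly $q$. By (a), this rule earns $\int_0^q\Phi'=\Phi(q)$ and leaves the buyers $V(q)-\Phi(q)$.

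The revenue curve is thus $\Phi$. If $q$ is the largest maximizer of $\Phi-c$, this rule (or selling nothing, if $q=0$) is optimal. By Lemma~\ref{lem:curve} and the monotonicity of $V-\Phi$, no optimal rule leaves the buyers more.

\textbf{Part (c).} If $\Phi'$ is constant on each $I_j$, then (a) says that each valuation has a prescribed virtual value in almost every segment that contains it. Such a segment is determined by its support, so there are finitely many of them. Their convex hull contains $\mu$ and has dimension at most $n-1$. By Carath\'eodory's theorem, $\mu$ is a convex combination of at most $n$ affinely independent ones. This combination still satisfies (a), and hence (b). Taking the first suitable family of supports in a fixed order makes the choice measurable in the slopes of $\Phi$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:envelope}}
\label{app:envelope}

\begin{proof}
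For $\alpha<\beta$, evaluating each objective at the maximizer of the other gives
\[
(\beta-\alpha)\,d(z_\beta)\le\Pi(\alpha)-\Pi(\beta)\le(\beta-\alpha)\,d(z_\alpha).
\]
So $d(z_\alpha)$ is nonincreasing, and hence Riemann integrable. Summing over a partition of $[a,1]$ places $\Pi(a)-\Pi(1)$ between the lower and upper Riemann sums, which proves the equality. The right-hand inequality with $\alpha=0$ and $\beta=a$ gives $\Pi(a)\ge\Pi(0)-a\,d(z_0)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:er}}
\label{app:er}

\begin{proof}
First, $\E[t]=aA+\int_{aA}^A(aA/y)\,dy=aA(1+\ln(1/a))$. Applying \eqref{eq:ic} in both directions gives
\[
\chi(t)\le\frac{\pi(t')-\pi(t)}{t'-t}\le\chi(t')\qquad\text{for }t<t'.
\]
Hence $\chi$ is nondecreasing, $\pi$ is Lipschitz, and $\pi'=\chi$ almost everywhere. The variable $t$ has density $aA/t^2$ on $[aA,A)$ and an atom of mass $a$ at $A$. Therefore
\[
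\E[t\chi(t)-\pi(t)]=aA\int_{aA}^A\Big(\frac{\pi(t)}t\Big)'dt+a\big(A\chi(A)-\pi(A)\big)=aA\,\chi(A)-\pi(aA)\le aA.\qedhere
\]
\end{proof}

\end{document}
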